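# On the Bahadur slope and the null distribution of the Shapiro–Wilk test of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the null distribution of the Shapiro–Wilk statistic with a relative error that tends to zero uniformly over its whole support. The classical limit law is accurate for $p$–values down to $n^{-3+o(1)}$, and smaller $p$–values are produced by a single outlier. It follows that the exact Bahadur slope at any alternative $F$ is $-\ln\rho^2(F)$, where $\rho(F)$ is the correlation between the quantile functions of $F$ and of the normal law. Near the null hypothesis, this is one third of the approximate slope.

## 1. Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a sample from a c.d.f. $F$, and consider the problem

$$H_0: F\text{ is normal},\quad\text{versus}\quad H_1: F\text{ is not normal}.$$

The test of Shapiro and Wilk [21] rejects $H_0$ for small values of

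$$W_n:=\frac{\big(\sum_{j=1}^n a_jX_{(j)}\big)^2}{\sum_{j=1}^n(X_j-\bar X_n)^2}.\tag{1.1}$$

Here $a$ is the unit vector proportional to $\Sigma^{-1}m$, where $m$ and $\Sigma$ are the mean vector and the covariance matrix of the standard normal order statistics. Other weights give the tests of Shapiro and Francia [20], of de Wet and Venter [8], and the Wasserstein test of del Barrio et al. [7].

Write $\Phi$ and $\phi$ for the standard normal c.d.f. and density, and let

$$H_n(w):=P_\Phi\{W_n\le w\}.\tag{1.2}$$

The $p$–value is $H_n(W_n)$. Following Bahadur [3], the test has exact slope $c(F)$ if, for data from $F$,

$$-2n^{-1}\ln H_n(W_n)\to c(F)\quad\text{a.s.}\tag{1.3}$$

Replacing $H_n$ by the limit law of the statistic gives the approximate slope [2]. A general reference is Nikitin [17].

Shapiro and Wilk found $H_3$. For larger samples, $p$–values are computed from curves fitted to simulations (Royston [19]). The limit law of $n(1-W_n)$, after centering, was found in [8] and extended to other weights in [14], [23] and [7]. It describes $H_n$ only where $H_n$ stays away from zero, so it does not determine the limit in (1.3).

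Arcones [1] gave variational bounds for the slopes of the Lilliefors and Cramér–von Mises tests of normality, and compared these tests with the Shapiro–Wilk test by simulating $p$–values. Later comparisons of normality tests, by Milošević, Nikitin and Obradović [15] and by Ebner and Henze [9], use approximate slopes, which for many statistics agree locally with the exact ones. For testing exponentiality, exact results are in [18]. For fixed $n$, Lawford [12] finds the behavior of the Jarque–Bera distribution at the end of its support. We know of no earlier moderate or large deviation theorem for $W_n$. One obstacle is that $W_n$ is a functional of the quadratic Wasserstein distance, for which Sanov's theorem fails under the normal law [24].

We obtain an explicit asymptotic equivalent of $H_n(w)$, valid for all $w$ simultaneously. It is the sum of a Gaussian term and a term due to one large observation, as in Nagaev's theorems [16] for sums with heavy tails. On the logarithmic scale, a related loss of variance appears in the large deviation principle for the coordinates of a random point on a sphere [4].

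Section 2 states this formula and the exact slope. Section 3 compares the slope with the approximate slope and with the best possible slope. Section 4 contains the proofs.

## 2. Main results

We allow any weights $a=a^{(n)}$ in (1.1) with $\sum a_j^2=1$ and $a_{n+1-j}=-a_j$. Put

$$N:=n-1,\qquad \alpha_i:=\sum_{j>i}a_j,\quad 1\le i\le N.$$

The starting point is an identity for finite samples.

**Lemma 2.1.** *Suppose that $n\ge3$ and all $\alpha_i>0$. Let $Q$ be a law under which the spacings $X_{(i+1)}-X_{(i)}$ are independent and exponential with rates $\alpha_i$. For every location and scale invariant event $B$ determined by the order statistics,*

$$P_\Phi(B)=c_nE_Q\big[W_n^{N/2};B\big],\qquad c_n:=\frac{\sqrt n\;\Gamma((n+1)/2)}{\pi^{N/2}\prod_{i=1}^N\alpha_i}.\tag{2.1}$$

*In particular, $H_n(w)\le c_nw^{N/2}$ for all $w\ge 0$.*

From now on we assume that

$$\sum_{j=1}^n\big(\sqrt N a_j-\bar g_j\big)^2\to0,\qquad\text{where }\ \bar g_j:=n\int_{(j-1)/n}^{j/n}\Phi^{-1}(t)\,dt.\tag{2.2}$$

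The Shapiro–Wilk weights and the three variants in Section 1 satisfy (2.2); see Lemma 4.1.

For large $n$, the smallest possible value of $W_n$ is $w_n:=na_n^2/N$. Define the constants

$$r_n:=\Big(\frac{N(1-w_n)}{w_n}\Big)^{1/2},\quad \beta:=\frac N{r_n},\quad \ell:=\ln(2\ln n),\quad k_n:=\prod_{i=2}^N\frac{1-w_n}{1-(n-i)a_n/(N\alpha_i)}.$$

We will see that $\beta\sim(2\ln n)^{1/2}$ and $\ln k_n=o(\beta)$. For $w_n<w\le1$, let

$$r:=\big(N(1-w)/w\big)^{1/2},\qquad s:=1-r/r_n.$$

Let $Z_2,Z_3,\dots$ be independent standard normal variables, let $\gamma$ be Euler's constant, and let

$$\zeta:=\gamma-\frac32+\sum_{k\ge3}\frac{Z_k^2-1}{k}.$$

Up to a shift, $\zeta$ has the de Wet–Venter limit law. The two terms of our formula are

$$G_n(w):=P\{\zeta\ge r^2-\ell\}$$

and, for $r>\beta/2$,

$$J_n(w):=2k_n(\ln n)^{1/2}\,w^{N/2}s^{N-1}\,\frac{\beta}{\beta+rws}\,(2\ln n)^{\beta/(2r)}\,\Gamma(2-\beta/r)^{1/2}.$$

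**Theorem 2.1.** *Under (2.2), $c_n\sim(\ln n)^{1/2}$ and, uniformly in $w_n<w\le1$,*

$$H_n(w)=(1+o(1))\Big(G_n(w)\mathbf 1\{r\le2\beta\}+J_n(w)\mathbf 1\{r\ge2\beta/3\}\Big).\tag{2.3}$$

The two terms change roles at $r\sim\beta$, so each is negligible where it is cut off. We do not estimate the rate of convergence in (2.3).

**Corollary 2.1.** *Assume (2.2) and let $0<\varepsilon<1/2$.*

(i) *$H_n(w)/G_n(w)\to1$ uniformly for $n(1-w)\le(2-\varepsilon)\ln n$, while $H_n(w)/G_n(w)\to\infty$ uniformly for $(2+\varepsilon)\ln n\le n(1-w)\le(1-\varepsilon)n$.*

(ii) *If $w\to1$ and $x:=r^2-\ell\to\infty$, then*

$$-\ln H_n(w)\sim\min\Big\{\frac{3x}2,\ \frac x2+\sqrt{2x\ln n}\Big\}.$$

*In particular, the transition in (i) takes place at $H_n(w)=n^{-3+o(1)}$.*

(iii) *Uniformly for $\varepsilon\le w\le1-\varepsilon$,*

$$\ln H_n(w)=\frac n2\ln w-(1+o(1))\Big(\frac{2(1-w)}{w}\,n\ln n\Big)^{1/2}.$$

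(iv) *Fix $w\in(0,1)$. Under $H_0$ and conditionally on $W_n\le w$,*

$$\frac{\max_j(X_j-\bar X_n)^2}{\sum_j(X_j-\bar X_n)^2}\to1-w\quad\text{in probability}.$$

For a nondegenerate c.d.f. $F$ with variance $\sigma_F^2$, define

$$\rho(F):=\sigma_F^{-1}\int_0^1F^{-1}(t)\Phi^{-1}(t)\,dt\quad\text{if }\sigma_F<\infty,\qquad\rho(F):=0\quad\text{otherwise}.$$

**Theorem 2.2.** *Under (2.2), the exact Bahadur slope exists at every nondegenerate $F$, and*

$$c(F)=-\ln\rho^2(F).\tag{2.4}$$

*It is zero only for normal $F$, and it is infinite exactly when $F$ has infinite variance.*

## 3. Comparisons

Since $\ln P\{\zeta\ge x\}\sim-3x/2$, the approximate slope obtained from the limit law of $n(1-W_n)-\ell$ is $c^*(F)=3(1-\rho^2(F))$. By (2.4),

$$c(F)/c^*(F)\to1/3\quad\text{as }\rho(F)\to1.$$

Thus the local agreement of exact and approximate slopes fails for the Shapiro–Wilk test, in every direction.

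Let $K(F)$ be the infimum of the Kullback–Leibler divergence of $F$ from a normal law. No test has an exact slope above $2K(F)$ [3]. Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal with respect to $\phi$.

**Theorem 3.1.** (i) *If $0<K(F)<\infty$, then $c(F)<2K(F)$. The supremum of $c(F)/(2K(F))$ over these $F$ is $1$.*

(ii) *Let $F_\theta$ have density $(1+\theta\psi)\phi$, where $\psi=\sum_{k\ge1}\psi_kh_k$ is bounded and not zero. Then*

$$\lim_{\theta\to0}\frac{c(F_\theta)}{2K(F_\theta)}=\frac{\sum_{k\ge3}\psi_k^2/k}{\sum_{k\ge3}\psi_k^2}\le\frac13 .$$

Table 1 gives rounded values for four of the alternatives simulated in [1]. At the Cauchy alternative, also considered there, the slope is infinite.

TABLE 1

| Alternative | $\rho^2(F)$ | $c(F)$ | $2K(F)$ | Efficiency |
|---|---|---|---|---|
| uniform | $3/\pi$ | 0.046 | 0.353 | 0.13 |
| exponential | 0.816 | 0.204 | 0.838 | 0.24 |
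| double exponential | 0.963 | 0.038 | 0.145 | 0.26 |
| logistic | 0.992 | 0.0082 | 0.0287 | 0.28 |

## 4. Proofs

We write $|\cdot|$ for the Euclidean norm. The positive constants $C,c$ do not depend on $n$, and estimates are asserted for large $n$.

Put $g:=\sqrt Na$ and $A_i:=\sqrt N\alpha_i$. Let $e_i\in\mathbb R^n$ have coordinates $(\mathbf 1\{j>i\}-(n-i)/n)/A_i$. Since $\langle g,e_i\rangle=1$, the vectors $u_i:=e_i-g/N$ are orthogonal to $g$. Their Gram matrix is

$$U_{ij}=\frac{\min(i,j)-ij/n}{A_iA_j}-\frac1N,\qquad1\le i,j\le N,\tag{4.1}$$

and it is invariant under the reversal $i\mapsto n-i$. Define

$$E_i:=A_i(X_{(i+1)}-X_{(i)}),\quad S:=\sum E_i,\quad\theta_i:=E_i/S,$$

$$T:=\sum E_iu_i,\quad V:=N\sum\theta_iu_i,\quad R:=|V|.$$

The centered ordered sample is $\sum E_ie_i=(S/N)(g+V)$. Hence

$$W_n=(1+R^2/N)^{-1},\qquad H_n(w)=P_\Phi\{R\ge r\}.$$

We write $f(t):=(1+t^2/N)^{-N/2}$, so that $W_n^{N/2}=f(R)$. Under $Q$, after a change of scale, the $E_i$ are independent standard exponential variables. Then $\theta$ is uniform on the simplex and independent of $S$.

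*Proof of Lemma 2.1.* Under $P_\Phi$, the centered ordered sample has density $n!(2\pi)^{-N/2}e^{-|y|^2/2}$ on the cone generated by the $e_i$. Its squared norm is $S^2/(NW_n)$. The matrix $(\min(i,j)-ij/n)$ has determinant $1/n$, because its inverse is the tridiagonal matrix with entries $-1,2,-1$. So the density of $\theta$ with respect to the uniform law is

$$\frac{n!\,(2\pi)^{-N/2}}{(N-1)!\,\sqrt n\,\prod A_i}\int_0^\infty t^{N-1}e^{-t^2/(2NW_n)}\,dt=c_nW_n^{N/2}.\qquad\square$$

Let $I(t):=\phi(\Phi^{-1}(t))$ and $i^*:=\min(i,n-i)$. The function $I$ is concave and symmetric about $1/2$. It satisfies $I''=-1/I$, and $I(t)\sim t(2\ln(1/t))^{1/2}$ as $t\to0$.

**Lemma 4.1.** *Condition (2.2) holds when $a$ is proportional to $\bar g$, to $(\Phi^{-1}(j/(n+1)))_j$, to $m$, or to $\Sigma^{-1}m$.*

*Proof.* The squared oscillations of $\Phi^{-1}$ on the intervals $[(j-1)/n,j/n]$, $1<j<n$, have sum at most $C\sum_{i\le n/2}(i^2\ln(n/i))^{-1}\to0$. For $t\le1/n$,

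$$|\Phi^{-1}(t)-\Phi^{-1}(1/n)|\le C(\ln n)^{-1/2}\ln(1/(nt)).$$

Therefore $|\bar g|^2=n+o(1)$. Also $|z-\bar g|\to0$ for any antisymmetric $z$ with $(j-1)/n\le\Phi(z_j)\le j/n$ and $\Phi(z_1)\ge c/n$. Rescaling such a $z$ to length $\sqrt N$ moves it by $o(1)$. This settles the first two cases.

Jensen's inequality for the convex functions $1/\Phi$ and $-\ln\Phi$ gives $\Phi(m_j)\ge(j-1)/n$ and $\Phi(m_1)\ge1/(en)$. By symmetry $\Phi(m_j)\le j/n$, which settles the third case. The last case follows from Leslie's theorem that $|\Sigma^{-1}m-2m|\to0$ ([13]; see also [14]). □

Let $\sigma_i:=|u_i|$ and $\mu:=\sum u_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $U$, completed by zeros, and let $p$ be a unit eigenvector for $\lambda_1$.

**Lemma 4.2.** (i) *$\sigma_1=\sigma_N=1/\beta$, $\beta^2\sim2\ln n$, and $\beta\sigma_i\le3/4$ for $1<i<N$. Moreover,*

$$\beta\sigma_i\le C(i^*)^{-2/5},\qquad\beta^2|U_{ij}|\le Ci^*(j^*)^{-4/5}.$$

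(ii) *$|\mu|\to0$.*

(iii) *$\sum\sigma_i^2=\ell+\gamma-1+o(1)$.*

(iv) *$\sum_{k\ge1}(\lambda_k-1/(k+1))^2\to0$.*

(v) *$|\lambda_1-1/2|+\max_i|p_i|=O(n^{-1/2}\ln^2n)$, and $\sum p_i=0$.*

*Proof.* Let $\bar A_i:=\sum_{j>i}\bar g_j=nI(i/n)\asymp i^*(\ln(n/i^*))^{1/2}$, and write $\bar A_i/A_i=1+\epsilon_i$. The Cauchy–Schwarz and Hardy inequalities, applied to $g-\bar g$, show that $A_i>0$ and

$$\max_ii^*\epsilon_i^2\to0,\qquad\sum\epsilon_i^2\to0.\tag{4.2}$$

(i) By (4.1), $\sigma_1=1/\beta$. For fixed $i$, we have $A_i\sim i(2\ln n)^{1/2}$ and $\sigma_i^2\sim(2i\ln n)^{-1}$. Since $\ln n\le C(1+\ln i^*)\ln(n/i^*)$, we also have $\beta/A_i\le C(i^*)^{-9/10}$ for all $i$. The numerator in (4.1) is at most $i^*$, and the claims follow.

(ii) Let $y:=\sum e_i-\bar g=\mu+g-\bar g$. From $I''=-1/I$,

$$\bar g_{i+1}-\bar g_i=\int_0^1\frac{(1-|nt-i|)_+}{I(t)}\,dt=\frac{1+O(1/i^*)}{\bar A_i}.$$

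So $|y_{i+1}-y_i|\le C(|\epsilon_i|+1/i^*)/\bar A_i$. As $y$ is antisymmetric, the dual Hardy inequality gives

$$|y|^2\le C\sum(i^*)^2(y_{i+1}-y_i)^2\le C\sum\frac{\epsilon_i^2+(i^*)^{-2}}{\ln(n/i^*)}\to0.$$

(iii) Let $\Lambda(t,t'):=(\min(t,t')-tt')/(I(t)I(t'))$, and let $D_i$ be the interval of length $1/n$ centered at $i/n$. By concavity, $|I'(t)|/I(t)\le1/\min(t,1-t)$. Hence

$$n\langle e_i,e_j\rangle=(1+\epsilon_i)(1+\epsilon_j)\,\Lambda(t,t')\,e^{O(1/i^*+1/j^*)},\qquad t\in D_i,\ t'\in D_j.\tag{4.3}$$

Since $|e_i|^2\le C\beta^{-2}(i^*)^{-4/5}$, (4.2) and (4.3) give

$$\sum\sigma_i^2=\sum|e_i|^2-1=\int_{1/(2n)}^{1-1/(2n)}\Lambda(t,t)\,dt-1+o(1).$$

Now use the formula $\int_{1/n}^{1-1/n}\Lambda(t,t)\,dt=\ln\ln n+\ln2+\gamma+o(1)$ of [6] (see also [5], Remark 2).

(iv) Parseval's identity and $\int_{-\infty}^xh_k\phi=-k^{-1/2}h_{k-1}(x)\phi(x)$ give the classical expansion

$$\Lambda(t,t')=\sum_{k\ge1}k^{-1}h_{k-1}(\Phi^{-1}(t))\,h_{k-1}(\Phi^{-1}(t')).$$

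So $\Lambda-1$ is square integrable, with nonzero eigenvalues $1/2,1/3,\dots$. The kernel equal to $nU_{ij}$ on $D_i\times D_j$, and to zero elsewhere, has eigenvalues $\lambda_k$. By (4.3) and dominated convergence, it tends to $\Lambda-1$ in $L^2$. The Hoffman–Wielandt inequality gives (iv).

(v) Let $z_i:=\Phi^{-1}(i/n)$, so that $\sum z_i=0$ and $|z|^2\sim n$. We compare $(Uz)_i$ with $\int_0^1\Lambda(i/n,t)\Phi^{-1}(t)\,dt=z_i/2$. We have $\Lambda(t,t')\le C(t(1-t)t'(1-t'))^{-1/2}$, and $|\Phi^{-1}-z_j|\le C/j^*$ on $D_j$. With (4.2) and (4.3), this gives

$$|(Uz)_i-z_i/2|\le\frac{C\beta}{\sqrt{i^*}}\Big(1+\sum_j\frac{|\epsilon_j|+1/j^*}{\sqrt{j^*}}\Big)\le\frac{C(\ln n)^{3/2}}{\sqrt{i^*}}.$$

Thus $|Uz-z/2|=O(\ln^2n)$. By the spectral gap in (iv), both $|\lambda_1-1/2|$ and $|p-z/|z||$ are $O(n^{-1/2}\ln^2n)$, for a suitable sign of $p$. Since $\lambda_1$ is simple, $p$ is even or odd under reversal. It is close to $z/|z|$, so it is odd. □

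We use the Hanson–Wright inequality for subexponential variables ([10], Proposition 1.5 of the arXiv version, with $q=2$). If the vectors $y_i$ have Gram matrix $M$ with $\|M\|_{\rm op}\le\nu$, and $\max|y_i|\le\sigma$, it gives

$$Q\Big\{\Big|\big|\sum(E_i-1)y_i\big|^2-\sum|y_i|^2\Big|\ge t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_{\rm HS}^2},\frac t\nu,\frac{\sqrt t}\sigma\Big\}\Big),\tag{4.4}$$

with $c$ absolute. The minimum in [10] has a fourth term, $(t/\max_i|M_{i\cdot}|)^{2/3}$, which is redundant because $|M_{i\cdot}|^2\le\nu\sigma^2$. If $\nu$ is fixed and $\|M\|_{\rm HS}$ is bounded, the first term can also be dropped, at the cost of a larger constant in front.

**Lemma 4.3.** *Consider, for each $n$, a family of $N$ or $N-1$ vectors $y_i$ with $\max|y_i|=O(1/\beta)$ and $|\sum y_i|\to0$. Suppose that the eigenvalues of the Gram matrix converge in $l^2$ to $\nu_1\ge\nu_2\ge\cdots$, with $\nu_1>0$. Let $Y$ be either $\sum E_iy_i$ or $N\sum E_iy_i/\sum E_i$, and let $\Delta:=|Y|^2-\sum|y_i|^2$. Then, under $Q$,*

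$$\Delta\xrightarrow{d}\sum_{k\ge1}\nu_k(Z_{k+1}^2-1).$$

*For each $0<q<1/(2\nu_1)$ there are $C,\delta>0$ such that*

$$Q\{|\Delta|\ge t\}\le C\exp\big(-\min\{qt,\delta\beta\sqrt t\}\big),\qquad t\ge0.$$

*Proof.* First let $Y=\sum E_iy_i$. Its mean does not affect the limit. Lindeberg's theorem applies to its coordinates along the $k$ leading eigenvectors of $\sum y_i\otimes y_i$. The rest of the centered quadratic form has variance at most $8\sum_{j>k}\nu_j^2+o(1)$. This proves the convergence.

For the tail bound, fix a small $\eta>0$. Let $L$ be spanned by these $k$ eigenvectors and $\sum y_i$, and split $\Delta=\Delta_L+\Delta_{L^\perp}$ accordingly. The projections of the $y_i$ on $L^\perp$ have sum zero and a Gram matrix of norm at most $Ck^{-1/2}$. For $k$ large, (4.4) gives the required bound for $Q\{|\Delta_{L^\perp}|\ge\eta t\}$.

The variable $\Delta_L$ is bounded below by a constant. So for large $t$, the event $|\Delta_L|\ge(1-\eta)t$ implies $\langle Y-EY,\xi\rangle\ge t':=(1-\eta)^2\sqrt t$ for some $\xi$ in a net of the unit sphere of $L$. The net has bounded cardinality. By Bernstein's inequality, each such event has probability at most

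$$\exp\Big(-\frac{t'^2}{2(\nu_1+\eta+Ct'/\beta)}\Big).$$

The cases $Ct'/\beta\le\eta$ and $Ct'/\beta>\eta$ give the two terms of the minimum.

The second choice of $Y$ is independent of $S':=\sum E_i$, and multiplying it by $S'/N$ gives the first. Both $\{S'\ge N\}$ and $\{S'\le N\}$ have probability at least $1/3$. So both tail bounds transfer with a factor $3$. The limit transfers because $S'/N=1+O_P(n^{-1/2})$ and $\sum|y_i|^2=o(\sqrt n)$, the latter by the $l^2$ convergence. □

Let $v:=\lambda_1^{-1/2}\sum p_iu_i$. This is a leading unit eigenvector of $\sum u_i\otimes u_i$, and $\langle u_i,v\rangle=\lambda_1^{1/2}p_i$. Put

$$\Omega_0:=R^2-\langle V,v\rangle^2,\qquad\zeta':=\zeta+Z_2^2/2.$$

Apply Lemma 4.3 to the $u_i$ and to their projections on $v^\perp$. Under $Q$, we get

$$R^2-\ell\xrightarrow{d}\zeta',\qquad Q\{|R^2-\ell|\ge t\}\le Ce^{-\min(3t/4,\,c\beta\sqrt t)},\tag{4.5}$$

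$$\Omega_0-\ell\xrightarrow{d}\zeta,\qquad Q\{\Omega_0-\ell\ge t\}\le Ce^{-\min(5t/4,\,c\beta\sqrt t)}.\tag{4.6}$$

The Weierstrass product for $\Gamma$ gives

$$Ee^{t\zeta}=(\Gamma(3-2t)/2)^{1/2}\quad(t<3/2),\qquad Ee^{t\zeta'}=\Gamma(2-2t)^{1/2}\quad(t<1).\tag{4.7}$$

In particular $E\exp(\frac32(\zeta-Z_3^2/3))=6^{-1/2}$. Conditioning on $\zeta-Z_3^2/3$, as in [25], yields

$$P\{\zeta\ge x\}\sim\frac{e^{-3x/2}}{3\sqrt{\pi x}},\qquad x\to\infty.\tag{4.8}$$

**Lemma 4.4.** *$c_n\sim(\ln n)^{1/2}$, and $R^2-\ell\xrightarrow{d}\zeta$ under $P_\Phi$.*

*Proof.* We have $e^{\ell/2}f(R)\le2\exp((\ell-R^2)_+/2)$. Since $\ell=o(\beta^2)$, (4.5) shows that this is uniformly integrable under $Q$. By Lemma 2.1,

$$e^{\ell/2}/c_n=E_Q[e^{\ell/2}f(R)]\to Ee^{-\zeta'/2}=\sqrt2.$$

For the same reason, the limit law of $R^2-\ell$ under $P_\Phi$ has density $e^{-x/2}/\sqrt2$ with respect to the law of $\zeta'$. By (4.7), it is the law of $\zeta$. □

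The next lemma shows that a large $V$ must point in one of four directions. For $0<\varepsilon\le1/100$, let $B_1$ and $B_N$ be the cones of vectors making an angle at most $\arctan\varepsilon$ with $u_1$ and $u_N$, respectively. Let $B_0$ be the union of the corresponding cones around $v$ and $-v$. By (4.1) and Lemma 4.2, the unit vectors $\beta u_1,\beta u_N,v$ are asymptotically orthogonal. So these cones meet only at the origin.

**Lemma 4.5.** *Fix $\varepsilon$ as above and $\delta>0$. Let $B(r)$ be the union of $B_0$, if $r\le2\beta$, and of $B_1\cup B_N$, if $r\ge2\beta/3$. There is $\eta_0>0$ such that, for $\delta\beta\le r<r_n$ and $b:=\min(r,\beta)$,*

$$Q\{R\ge r,\ V\notin B(r)\}\le(1-br/N)^Ne^{-\eta_0br}.$$

*Proof.* We choose constants $\varepsilon_1,\eta_0,\eta,k$, in this order. Let $L$ be spanned by $\mu$, the $k$ leading eigenvectors of $\sum u_i\otimes u_i$, and the $u_i$ with $i^*\le k$. Take $k$ large enough that $\beta\sigma_i\le\eta/2$ for $i^*>k$.

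*Step 1: reduction to $L$.* Let $V'$ be the projection of $V$ on $L^\perp$. The projected $u_i$ have sum zero, lengths at most $Ck^{-2/5}/\beta$, and a Gram matrix with norm at most $Ck^{-1/2}$ and trace $O(\ell)=o(r^2)$. By (4.4) and the comparison at the end of the proof of Lemma 4.3,

$$Q\{|V'|>\eta r\}\le Ce^{-4br}$$

if $k$ is large. Always $|V'|\le\eta r_n/2$, so this event is empty unless $r\le r_n/2$. In that case $(1-br/N)^N\ge e^{-2br}$. We may therefore assume that $|V'|\le\eta r$.

Take an $\eta$–net of the unit sphere of $L$, of bounded cardinality. If $R\ge r$ and $V\notin B(r)$, some $\xi$ in the net satisfies $|\xi-V/R|\le3\eta$. Then $\langle V,\xi\rangle\ge(1-3\eta)r$. If $\eta\le\varepsilon/20$, then $\xi$ also makes an angle at least $\varepsilon/2$ with the axis of each cone in $B(r)$. Fix such a $\xi$ and put $d_i:=\langle u_i,\xi\rangle$.

*Step 2: bounds on the $d_i$.* Let $\nu:=2(b/r)\sum d_i^2$. For some $\varepsilon_1\in(0,1/4)$ depending only on $\varepsilon$,

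$$b\max_id_i\le1-\varepsilon_1,\qquad\nu\le1-\varepsilon_1^2.$$

The first bound follows from Lemma 4.2(i), since either $b<2\beta/3$ or $\xi$ avoids the directions of $u_1$ and $u_N$. The second follows from Lemma 4.2(iv), since either $b/r<1/2$ or $\xi$ avoids $\pm v$.

Let $\kappa:=\max(\varepsilon_1,b\max_id_i)$. We claim that, uniformly,

$$\nu\le1-\kappa^2+o(1).\tag{4.9}$$

This is clear if $\kappa=\varepsilon_1$. Otherwise $\kappa=bd_i$ for an index with $\beta\sigma_i>\varepsilon_1$, so $i^*$ is bounded. The unit vector $\hat u:=u_i/\sigma_i$ satisfies $\langle\xi,\hat u\rangle\ge\kappa$, and $\sum_j\langle u_j,\hat u\rangle^2=O(\beta^{-2})$ by Lemma 4.2(i). Splitting $\xi$ along $\hat u$ and $\hat u^\perp$ gives $\sum d_j^2\le\lambda_1(1-\kappa^2)+o(1)$. This proves (4.9).

*Step 3: an exponential bound.* Let $\vartheta:=\min(2,\kappa^{-1/2})$. It lies strictly between the roots $2/(1+\kappa)$ and $2/(1-\kappa)$ of the polynomial $x-1-(1-\kappa^2)x^2/4$. By compactness, there is $\eta_0\in(0,1)$, depending only on $\varepsilon_1$, with

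$$\vartheta-1-(1-\kappa^2)\vartheta^2/4\ge3\eta_0.$$

Take $\eta\le\eta_0/7$. All the numbers $\vartheta bd_i$ lie in $[-2,(1-\varepsilon_1)^{1/2}]$, and those with $i^*>k$ lie in $[-\eta,\eta]$. Hence

$$\ln E_Qe^{\vartheta b\langle T,\xi\rangle}=-\sum\ln(1-\vartheta bd_i)\le C+2b|\mu|+(1+\eta)\nu\vartheta^2br/4.$$

Integrating out $S$ gives $E_Qe^{\vartheta b\langle T,\xi\rangle}=E_Q(1-\vartheta b\langle V,\xi\rangle/N)^{-N}$. Put $\vartheta':=(1-3\eta)\vartheta\ge1$, and note that $(1-\vartheta'x)_+\le(1-x)e^{-(\vartheta'-1)x}$ on $[0,1]$. By Markov's inequality and (4.9),

$$Q\{\langle V,\xi\rangle\ge(1-3\eta)r\}\le(1-\vartheta'br/N)_+^N\,E_Qe^{\vartheta b\langle T,\xi\rangle}\le(1-br/N)^Ne^{-(2\eta_0-o(1))br}.$$

Since $br\to\infty$, summing over the net finishes the proof. □

We now evaluate the contribution of the directions $\pm v$.

**Lemma 4.6.** *There is $\delta_0>0$ with the following property. If $r\le2\beta$, $x:=r^2-\ell\to\infty$ and $2\ell\le M\le\delta_0\beta^2$, then*

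$$P_\Phi\{R\ge r,\ \Omega_0\le M\}\sim\frac23\,c_nf(r)\frac{e^{-x}}{\sqrt{2\pi x}}\sim G_n(w).$$

*Moreover, $Q\{|\langle V,v\rangle|\ge3\beta\}=O(e^{-8\beta^2})$.*

*Proof.* We work under $Q$, and discard events whose probability is smaller than every power of $1/n$.

*Step 1: an independent normal coordinate.* Call $i$ central if $i^*\ge\sqrt n$. We use the Komlós–Major–Tusnády theorem [11]: partial sums of at most $n$ variables $E_i-1$ can be coupled with partial sums of independent standard normal variables so that their maximal difference exceeds $C\ln n+t$ with probability at most $Ce^{-ct}$. This provides normal variables $Y_i$, for central $i$, which are independent of the noncentral $E_i$. Outside a discarded event, the partial sums of $d_i:=E_i-1-Y_i$ are bounded by $\ln^2n$. Set $d_i:=0$ for noncentral $i$.

Consider the vector with increments $d_i/A_i$ that vanishes at a middle coordinate. Its projection orthogonal to $g$ and to the constants is $\sum d_iu_i$. We have $|A_i^{-1}-A_{i+1}^{-1}|\le C\beta/(i^*)^2$. By summation by parts, for $j\le n/2$, the coordinates $j$ and $n+1-j$ of this vector are $O(\beta\ln^2n/\max(j,\sqrt n))$. Therefore

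$$\Big|\sum d_iu_i\Big|\le Cn^{-1/4}\ln^3n.$$

Let $p'$ be the restriction of $p$ to the central indices, normalized to length one. By Lemma 4.2(v), both $|p-p'|$ and $|\sum p_i'u_i-v/\sqrt2|$ are $O(n^{-1/4}\ln^2n)$. The standard normal variable $Z:=\sum p_i'Y_i$ is independent of

$$T':=\mu+\sum_{\rm noncentral}(E_i-1)u_i+\sum_{\rm central}(Y_i-p_i'Z)u_i.$$

Since $\sum p_i=0$, we have $\langle T',v\rangle=\lambda_1^{1/2}\sum_{\rm noncentral}(E_i-1)p_i$. By Bernstein's inequality, we may assume that this is at most $n^{-1/4}\ln^5n$ in absolute value. We may also assume that $|Z|,|T|\le\ln^2n$ and $|N/S-1|\le n^{-1/3}$.

Now $T=T'+Z\sum p'_iu_i+\sum d_iu_i$ and $V=NT/S$. So $\omega:=|T'|^2-\langle T',v\rangle^2-\ell$ is independent of $Z$ and, outside a discarded event,

$$|\langle V,v\rangle^2-Z^2/2|+|\Omega_0-\ell-\omega|\le n^{-1/6}.\tag{4.10}$$

This proves the last assertion of the lemma.

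*Step 2: the tail.* By (4.6) and (4.10), $\omega\xrightarrow{d}\zeta$. If $\delta_0$ is small, then also $Q\{\omega\ge t\}\le Ce^{-5t/4}$ for $0\le t\le2\delta_0\beta^2$. As $x\to\infty$, the function

$$t\mapsto\sqrt{\pi x}\,e^x\,P\{Z^2/2\ge x-t\}$$

converges to $e^t$ locally uniformly, and it is bounded by $C(1+t_+)^{1/2}e^{t_+}$. Condition on $\omega$, and use uniform integrability, (4.10) and $Ee^\zeta=2^{-1/2}$. For each fixed $t\ge0$, we obtain

$$Q\{R^2\ge r^2+t,\ \Omega_0\le M\}\sim e^{-x-t}/\sqrt{2\pi x}.$$

The discarded events do not matter, because $x=O(\ln n)$.

Thus, given $R\ge r$ and $\Omega_0\le M$, the excess $R^2-r^2$ is asymptotically standard exponential. The conditional mean of $f(R)/f(r)$, which is at most $1$, tends to $\int_0^\infty e^{-3t/2}dt=2/3$. Lemma 2.1 gives the first equivalence. Lemma 4.4 and (4.8) give the second. □

It remains to treat the directions $u_1$ and $u_N$, which correspond to one outlier.

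**Lemma 4.7.** *We have $\ln k_n=o(\beta)$. For every sufficiently small $\varepsilon$, uniformly in $2\beta/3\le r<r_n$,*

$$P_\Phi\{R\ge r,\ V\in B_1\}=P_\Phi\{R\ge r,\ V\in B_N\}\sim J_n(w)/2.$$

*Proof.* The equality holds by symmetry.

*Step 1: coordinates at a vertex of the simplex.* For $2\le i\le N$, let

$$\tau_i:=\beta^2U_{1i},\qquad\tilde u_i:=\frac{u_i-\tau_iu_1}{1-\tau_i}.$$

Then $\tilde u_i\perp u_1$, and (4.1) gives $k_n=\prod(1-\tau_i)^{-1}$ and $\tau_N\to0$. By Lemma 4.2,

$$|\tau_i|\le\tfrac34,\quad\sum\tau_i^2=O(1),\quad\sum|\tau_i|\sigma_i=O(1/\beta),\quad\sum\tau_i=\beta^2\langle\mu,u_1\rangle-1=o(\beta).\tag{4.11}$$

In particular, $\ln k_n=o(\beta)$.

We have $|\tilde u_i|\le4/\beta$ and $|u_1|^2+\sum|\tilde u_i-u_i|^2=O(\beta^{-2})$. Hence parts (iii) and (iv) of Lemma 4.2 hold for the $\tilde u_i$. Their sum is the projection on $u_1^\perp$ of $\mu+\sum\tau_iu_i/(1-\tau_i)$, so it tends to zero.

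Let $(\tilde\theta_2,\dots,\tilde\theta_N)$ be uniform on the simplex, with law $\tilde Q$. Put $\tilde V:=N\sum\tilde\theta_i\tilde u_i$, $\Omega:=|\tilde V|^2$ and $\omega:=\Omega-\ell$. Then $\sqrt\Omega\le4r_n$. By Lemma 4.3, for some $\delta_1>0$,

$$\omega\xrightarrow{d}\zeta',\qquad\tilde Q\{\omega\ge t\}\le Ce^{-\min(9t/10,\,\delta_1\beta\sqrt t)}.\tag{4.12}$$

We take $\varepsilon\le\min(1/100,\delta_1/3)$.

Substitute $(1-\tau_i)\theta_i=\xi\tilde\theta_i$ for $i\ge2$, where $\xi\ge 0$. The uniform law of $\theta$ becomes the measure $k_n(N-1)\xi^{N-2}\,d\xi\,\tilde Q(d\tilde\theta)$, restricted to

$$\xi\sum\tilde\theta_i/(1-\tau_i)\le1.\tag{4.13}$$

In these coordinates, with $y:=r_n(1-\xi)$,

$$V=N(1-\xi)u_1+\xi\tilde V,\qquad R^2=y^2+\xi^2\Omega.$$

The condition $V\in B_1$ reads $\xi\sqrt\Omega\le\varepsilon y$. It defines an interval of values of $\xi$ starting at $0$, on which

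$$-\partial R/\partial\xi=(r_ny-\xi\Omega)/R\ge r_n/2.$$

Consequently, $Q\{R\in\cdot\,,V\in B_1\}$ has the density

$$q(t)=k_n(N-1)\,E_{\tilde Q}\big[\xi^{N-2}|\partial R/\partial\xi|^{-1};\mathcal D_t\big].\tag{4.14}$$

Here $\mathcal D_t$ is the event that the equation $R=t$ has a solution $\xi$ in this interval and that this solution satisfies (4.13).

*Step 2: the density.* We show that, uniformly in $2\beta/3\le t<r_n$,

$$q(t)\sim k_n\beta\,(1-t/r_n)^{N-2}\,e^{\lambda\ell}\,\Gamma(2-2\lambda)^{1/2},\qquad\lambda:=\frac\beta{2t}\le\frac34.\tag{4.15}$$

It suffices to consider sequences $t$ along which $\lambda$ converges. On $\mathcal D_t$, the identity $t-y=\xi^2\Omega/(t+y)$ gives

$$\xi=\frac{1-t/r_n}{1-z},\qquad z:=\frac{\xi\Omega}{r_n(t+y)},\qquad Nz=\lambda\Omega\,\xi\,\frac{2t}{t+y}.$$

Both $z$ and $2t/(t+y)-1$ lie between $0$ and $\min(2\varepsilon,\Omega/t^2)$. Also $Nz\le\varepsilon\beta\sqrt\Omega/2$. Define

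$$\Xi:=(1-z)^{-(N-2)}e^{-\lambda\ell}\,\mathbf 1_{\mathcal D_t}.$$

From $-\ln(1-z)\le z(1+z)$, we get

$$\ln\Xi\le\min\big\{\lambda\omega+3\lambda\Omega\min(2\varepsilon,\Omega/t^2),\ \varepsilon\beta\sqrt\Omega\big\}.$$

If $\Omega\le\beta$, then $\Omega^2/t^2$ is bounded. If $\Omega>\beta$, then $\Omega\sim\omega$. In both cases,

$$\ln\Xi\le C+\min\big(4\omega_+/5,\ 2\varepsilon\beta\sqrt{\omega_+}\big).$$

By (4.12), $\Xi$ is bounded in $L^{17/16}$, and so it is uniformly integrable.

Next we find its limit, using $\Omega=\ell+O_P(1)$. At $\xi=0$ we have $R=r_n>t$. At the other end of the interval, $R\le2\sqrt\Omega/\varepsilon=o_P(t)$. So the solution exists with probability tending to one, and $y/t=1+O_P(\ell/\beta^2)$. Condition (4.13) is equivalent to

$$\xi N\sum\tilde\theta_i\tau_i/(1-\tau_i)\le\beta y.$$

By (4.11) and Chebyshev's inequality, the left side is $o_P(\beta)$. Thus $\tilde Q(\mathcal D_t)\to1$.

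Finally, $\lambda(1-\xi)\le\beta^2/(2N)$ and $z=O_P(\ell/\beta^2)$. It follows that $\ln\Xi=\lambda\omega+o_P(1)$. The factor $r_n/|\partial R/\partial\xi|$ is at most $2$ and tends to $1$ in probability. Now (4.15) follows from (4.14), (4.12) and (4.7).

*Step 3: integration.* By Lemma 2.1, the probability we want is $c_n\int_r^{r_n}f(t)q(t)\,dt$. Let $\varphi(t):=f(t)(1-t/r_n)^{N-2}$, and

$$D(t):=-\frac{\varphi'(t)}{\varphi(t)}=\frac t{1+t^2/N}+\frac{N-2}{r_n-t}.$$

Then $D(r)\sim rw+\beta/s$. We have $D(t)\ge D(r)/2$ for $r\le t\le2r$, and $D(t)\ge\beta/2$ throughout. Moreover, $D(t)/D(r)\to1$ uniformly when $(t-r)D(r)$ is bounded.

The range $t>2r$ contributes at most $2\beta^{-1}\varphi(r)e^{-rD(r)/2}=o(\varphi(r)/D(r))$ to $\int_r^{r_n}\varphi$. By dominated convergence on the remaining range, $\int_r^{r_n}\varphi\sim\varphi(r)/D(r)$.

The factor $e^{\lambda\ell}\Gamma(2-2\lambda)^{1/2}$, divided by its value at $t=r$, is bounded for $t\ge r$. It tends to $1$ when $(t-r)D(r)$ is bounded. The same argument therefore gives

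$$c_n\int_r^{r_n}f(t)q(t)\,dt\sim c_nk_n\beta\,e^{\beta\ell/(2r)}\,\Gamma(2-\beta/r)^{1/2}\,\frac{w^{N/2}s^{N-2}}{rw+\beta/s}\sim\frac{J_n(w)}2.\qquad\square$$

*Proof of Theorem 2.1.* The assertion about $c_n$ is in Lemma 4.4. Fix $\varepsilon$ as in Lemma 4.7, with $9\varepsilon^2\le\delta_0$. It suffices to prove (2.3) along sequences for which $x=r^2-\ell$ and $r/\beta$ have limits, possibly infinite. We will use that $P_\Phi(B)\le c_nf(r)Q(B)$ for invariant events $B\subset\{R\ge r\}$.

If $\lim x<\infty$, then (2.3) follows from Lemma 4.4.

Suppose that $x\to\infty$ and $r/\beta\to0$. By (4.6),

$$Q\{\Omega_0>\delta_0\beta^2\}\le Ce^{-c\beta^2}=o(e^{-x}/\sqrt x).$$

So (2.3) follows from Lemma 4.6 with $M=\delta_0\beta^2$.

Suppose that $\lim r/\beta>0$. If $r\le2\beta$, then on the event $\{R\ge r\}$,

$$\{\Omega_0\le2\ell\}\subset\{V\in B_0\}\subset\{\Omega_0\le\delta_0\beta^2\}\cup\{|\langle V,v\rangle|\ge3\beta\}.$$

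By Lemma 4.6, $B_0$ contributes $(1+o(1))G_n(w)$ to $H_n(w)$. If $r\ge2\beta/3$, then by Lemma 4.7, $B_1\cup B_N$ contributes $(1+o(1))J_n(w)$.

Lemma 4.5 bounds what is left. For $r\le\beta$, the remainder is at most

$$c_nf(r)e^{-(1+\eta_0)r^2}=o(G_n(w)).$$

For $r>\beta$, it is at most $c_nf(r)s^Ne^{-\eta_0\beta r}$. This is $o(J_n(w))$, because $\ln k_n=o(\beta)$ and $\beta/(\beta+rws)\ge1/(1+r)$. □

*Proof of Corollary 2.1.* If $r\ge2\beta/3$ and $w\ge\varepsilon$, then $r/r_n\to0$, and

$$\ln J_n(w)=(N/2)\ln w-(1+o(1))\beta r.$$

Here $-N\ln w\le r^2$, with asymptotic equality when $w\to1$. By (4.8), $\ln G_n(w)\sim-3x/2$ as $x\to\infty$. Comparing the two terms of (2.3) gives (i)–(iii).

For (iv), note that (iii) implies $W_n\to w$ in conditional probability. The proof of Theorem 2.1 shows that $V\in B_1\cup B_N$ with conditional probability tending to one, however narrow these cones are. The largest coordinate of the unit vector $\beta u_1$, and of $\beta u_N$, tends to $1$ in absolute value. Also $\max|g_j|=O(\beta)=o(r)$. The ratio in (iv) is therefore

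$$\frac{\max_j(g_j+V_j)^2}{N+R^2}=(1+o_P(1))(1-W_n).\qquad\square$$

*Proof of Theorem 2.2.* Let $F_n$ be the empirical c.d.f. and $\hat\sigma_n^2$ its variance. By (2.2), the step function $b_n(t):=\sqrt n\,a_{\lceil nt\rceil}$ tends to $\Phi^{-1}$ in $L^2(0,1)$. We have

$$W_n=\hat\sigma_n^{-2}\Big(\int_0^1b_nF_n^{-1}\Big)^2.$$

If $\sigma_F<\infty$, then $F_n^{-1}\to F^{-1}$ in $L^2$ a.s. Hence $W_n\to\rho^2(F)$ a.s. In this case $\rho(F)>0$, since $F^{-1}$ is nondecreasing and not constant. Also $\rho(F)=1$ only if $F^{-1}$ is an affine function of $\Phi^{-1}$.

If $\sigma_F=\infty$, then $\hat\sigma_n\to\infty$ a.s. The function $b:=\Phi^{-1}\mathbf 1_{[\delta,1-\delta]}$ has integral zero, and $\int bF_n^{-1}$ is a.s. bounded in $n$. Since $|\int(b_n-b)F_n^{-1}|\le\|b_n-b\|_2\,\hat\sigma_n$, letting $\delta\to0$ shows that $W_n\to0$ a.s.

In all cases, (2.4) follows from Corollary 2.1(iii) and the monotonicity of $H_n$. □

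*Proof of Theorem 3.1.* (i) We use the transport argument of Talagrand [22]. Since $K(F)<\infty$, $F$ has a density, finite variance and finite entropy. Let $\tau:=F^{-1}\circ\Phi$, and let $Z$ be standard normal. The entropy of $F$ minus that of $\Phi$ equals $E\ln\tau'(Z)$, so $K(F)=\ln\sigma_F-E\ln\tau'(Z)$. By integration by parts and Jensen's inequality,

$$\sigma_F\,\rho(F)=\int\phi\,d\tau\ge E\tau'(Z)\ge\exp E\ln\tau'(Z).$$

Equality throughout forces $\tau$ to be affine. Hence $c(F)<2K(F)$.

For the supremum, take $F=(1-\delta)N(0,1)+\delta N(0,1/\delta)$ and let $\delta\to0$. Then $\sigma_F^2\to2$ and $F^{-1}\to\Phi^{-1}$ weakly in $L^2$, so $c(F)\to\ln2$. By concavity of the entropy, $2K(F)\le\ln2$.

(ii) Let $\Psi(z):=\int_{-\infty}^z\psi\phi$ and $\tau_\theta:=F_\theta^{-1}\circ\Phi$, so that $\Phi(\tau_\theta)+\theta\Psi(\tau_\theta)=\Phi$. We have $|\Psi|\le C\Phi(1-\Phi)$, and the derivative of $\ln(\Phi/(1-\Phi))$ is bounded away from zero. So $(\tau_\theta(z)-z)/\theta$ is uniformly bounded, and it converges to $-\Psi(z)/\phi(z)$. The coefficient of $h_{k-1}$ in this limit is $\psi_k/\sqrt k$. It follows that

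$$c(F_\theta)\sim1-\rho^2(F_\theta)\sim\theta^2\sum_{k\ge3}\psi_k^2/k.$$

The mean and the variance of $F_\theta$ are $\mu_\theta=\theta\psi_1$ and $\sigma_\theta^2=1+\sqrt2\,\theta\psi_2+O(\theta^2)$. Therefore

$$2K(F_\theta)=2\int(1+\theta\psi)\ln(1+\theta\psi)\,\phi-\big(\mu_\theta^2+\sigma_\theta^2-1-\ln\sigma_\theta^2\big)\sim\theta^2\sum_{k\ge3}\psi_k^2.$$

Both sums are positive, since a bounded nonconstant function is not a polynomial. □

## References

[1] Arcones, M. A. (2006). On the Bahadur slope of the Lilliefors and the Cramér–von Mises tests of normality. *IMS Lecture Notes Monogr. Ser.* **51** 196–206.

[2] Bahadur, R. R. (1960). Stochastic comparison of tests. *Ann. Math. Statist.* **31** 276–295.

[3] Bahadur, R. R. (1971). *Some Limit Theorems in Statistics*. SIAM, Philadelphia.

[4] Ben Arous, G., Dembo, A. and Guionnet, A. (2001). Aging of spherical spin glasses. *Probab. Theory Related Fields* **120** 1–67.

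[5] Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817.

[6] Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distribution free tests in the two-sample problem. *Ann. Statist.* **6** 937–1004.

[7] del Barrio, E., Cuesta-Albertos, J. A., Matrán, C. and Rodríguez-Rodríguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.* **27** 1230–1239.

[8] de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* **6** 135–149.

[9] Ebner, B. and Henze, N. (2021). Bahadur efficiencies of the Epps–Pulley test for normality. *Zap. Nauchn. Sem. POMI* **501** 302–314.

[10] Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. *Electron. J. Probab.* **26**. arXiv:1903.05964.

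[11] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

[12] Lawford, S. (2026). Exact finite-sample geometry of the Jarque–Bera statistic: support, discriminants and elliptic integrals. arXiv:2609.29976.

[13] Leslie, J. R. Asymptotic properties and new approximations for both the covariance matrix of normal order statistics and its inverse. In *Goodness-of-Fit (Debrecen, 1984)*, Colloq. Math. Soc. János Bolyai **45**. North-Holland, Amsterdam.

[14] Leslie, J. R., Stephens, M. A. and Fotopoulos, S. (1986). Asymptotic distribution of the Shapiro–Wilk $W$ for testing for normality. *Ann. Statist.* **14** 1497–1506.

[15] Milošević, B., Nikitin, Ya. Yu. and Obradović, M. (2021). Bahadur efficiency of EDF based normality tests when parameters are estimated. *Zap. Nauchn. Sem. POMI* **501** 203–217.

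[16] Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14** 51–64.

[17] Nikitin, Ya. Yu. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge Univ. Press.

[18] Nikitin, Ya. Yu. and Tchirina, A. V. (2007). Lilliefors test for exponentiality: large deviations, asymptotic efficiency, and conditions of local optimality. *Math. Methods Statist.* **16** 16–24.

[19] Royston, P. (1992). Approximating the Shapiro–Wilk $W$-test for non-normality. *Statist. Comput.* **2** 117–119.

[20] Shapiro, S. S. and Francia, R. S. (1972). An approximate analysis of variance test for normality. *J. Amer. Statist. Assoc.* **67** 215–216.

[21] Shapiro, S. S. and Wilk, M. B. (1965). An analysis of variance test for normality (complete samples). *Biometrika* **52** 591–611.

[22] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

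[23] Verrill, S. and Johnson, R. A. (1987). The asymptotic equivalence of some modified Shapiro–Wilk statistics: complete and censored sample cases. *Ann. Statist.* **15** 413–419.

[24] Wang, R., Wang, X. and Wu, L. (2010). Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. *Statist. Probab. Lett.* **80** 505–512.

[25] Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory Probab. Appl.* **6** 201–204.
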